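# A dichotomy for the projection method on inconsistent split equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies Hieu's projection method for the split equilibrium problem when that problem has no solution. Both component problems are minimizations of strictly convex quadratics, the gradients are exact and the stepsizes vanish. Let $A$ be the linking operator and $\mu$ the coupling parameter. If $\mu A^*$ is an isometry, the unconstrained method always converges, to a Pareto point. In every other case the method is universal: any vector field on a torus, with one rotating angle adjoined, is reproduced to any $C^1$ accuracy on an attracting manifold, for an open set of data, provided that the rank of $A$ is large enough. In particular, the iterates can be chaotic. A similar dichotomy holds for descent with separately clipped gradients. An explicit planar example is also given.

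## 1. Introduction

The split feasibility problem [4] asks for a point of a convex set $C$ which a linear operator $A$ sends into a convex set $Q$. The two requirements may conflict, and the CQ method tolerates this: it converges to a minimizer of $\operatorname{dist}(Ax,Q)$ over $C$ whenever there is one [3]. Replacing the two sets by the solution sets of two other problems gives the split inverse problems of [5], among them the following.

**Problem (SEP).** *Given closed convex sets $C\subset\mathbb R^m$, $Q\subset\mathbb R^k$, a linear map $A:\mathbb R^m\to\mathbb R^k$ and bifunctions $f,F$, find $x^*\in C$ with $Ax^*\in Q$ such that*
$$f(x^*,y)\ge0\quad\forall y\in C,\qquad F(Ax^*,v)\ge0\quad\forall v\in Q.$$

Its solution set is denoted by $\Omega$. Building on [15], Hieu [10] proposed a method which needs no resolvents.

**Algorithm (PM).** Choose $x_0\in C$. Given $x_n$:

**Step 1.** Put $u_n=P_Q(Ax_n)$, take $w_n\in\partial_{\epsilon_n}F(u_n,\cdot)(u_n)$, and put $y_n=P_Q\big(u_n-\beta_nw_n/\max\{\rho_n,\|w_n\|\}\big)$.

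**Step 2.** Put $z_n=P_C\big(x_n+\mu_nA^*(y_n-Ax_n)\big)$.

**Step 3.** Take $v_n\in\partial_{\epsilon_n}f(z_n,\cdot)(z_n)$, and put $x_{n+1}=P_C\big(z_n-\beta_nv_n/\max\{\rho_n,\|v_n\|\}\big)$.

The convergence theorem of [10] assumes $\Omega\ne\emptyset$. This hypothesis is fragile. If the component problems have unique solutions $x^\circ$ and $u^\circ$, it says that $Ax^\circ=u^\circ$ exactly. In the experiments of [10] it is secured by setting the linear terms to zero. For $\Omega=\emptyset$, Remark 5 of [10] gives an example with $C\cap A^{-1}Q=\emptyset$ in which the iterates escape to infinity.

***Question.** Suppose that the constraints are compatible and both component problems are strictly convex quadratic programs, but $\Omega$ is empty. What can the iterates do?*

One might expect convergence to a compromise, as for the CQ method. Without constraints, we prove this when $\mu^2AA^*=I$ (Theorem 3.1). Otherwise the iterates can follow any prescribed differential equation, once the rank of $A$ is large enough (Theorem 3.6). Here $A,\mu,C,Q$ are given, and only the two quadratics are chosen.

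The cause is that the two gradients are normalized separately. The closest earlier results concern the same operation in machine learning, where it is called clipping. It is known to create wrong rest points [6, 12] and to destroy the gradient structure [16]. We know of no earlier proof that it creates recurrent motion on convex quadratics with vanishing stepsizes. The chaos found in [9] for alternating gradient steps comes from a large fixed stepsize.

Our notion of universality, and the use of trigonometric monomials as new variables, follow Torres de Lizaur [17], who embeds arbitrary dynamics approximately in quadratic systems with many independent nonlinear terms. Maass, Joshi and Sontag [13] simulate scalar differential equations with one feedback channel, but their feedback function is arbitrary. Our construction has to manage with one scalar nonlinearity, the norm of an affine function. The main step is to pass all the nonlinear terms through this channel at different frequencies and to separate them by classical averaging [14].

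Sect. 2 collects the tools, and Sect. 3 proves the dichotomy. Sect. 4 derives an exact convergence criterion and chaos. Sect. 5 treats the parallel method for split common equilibrium problems, and Sect. 6 gives the planar example.

## 2. Preliminaries

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $P(w)=w/\max\{1,\|w\|\}$. The map $P$ is the projection onto the unit ball, so it is odd and firmly nonexpansive.

**Lemma 2.1** ([2, Lemma 5.31], [1, Proposition 2]). *Let all the sequences below be nonnegative.*

(i) *If $a_{n+1}\le(1+\delta_n)a_n-b_n+\delta_n$ and $\sum\delta_n<\infty$, then $\{a_n\}$ converges and $\sum b_n<\infty$.*

(ii) *If $\sum\beta_n=\infty$, $\sum\beta_na_n<\infty$ and $|a_{n+1}-a_n|\le K\beta_n$, then $a_n\to0$.*

**Definition 2.2.** Let $Y$ be a vector field with flow $Y^t$, and let $M$ be a compact invariant $C^1$ manifold without boundary, near which $Y$ is $C^1$.

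(i) $M$ is *normally attracting* if $TM$ has a continuous invariant complement $E^s$ and there are $K,\gamma>0$ with
$$\|(Y^t)'(x)v\|\le Ke^{-\gamma t}\min\{1,\|(Y^t)'(x)u\|\}$$
for all $t\ge0$, $x\in M$ and unit vectors $v\in E^s_x$, $u\in T_xM$.

(ii) Let $\Theta$ be a smooth map from a neighbourhood of $M$ to $\mathbb T^{d+1}$. We say that $Y$ *carries* a field $Z$ *on $M$ through $\Theta$* if $M$ is normally attracting, $\Theta|_M$ is a $C^1$ diffeomorphism onto $\mathbb T^{d+1}$, and
$$Z=(\Theta'Y)\circ(\Theta|_M)^{-1}.\tag{1}$$

Note that $Z$ is of class $C^1$. We use the standard persistence theorems in the following form.

**Lemma 2.3** ([7], [11, Theorem 4.1], [8, Theorem 9.1]). *Let $M$ be normally attracting for $Y$.*

(i) *Suppose that $C^1$ fields $Y_j$ converge to $Y$ in $C^1$ near $M$, or merely that their time-one maps converge to $Y^1$ in $C^1$ near $M$. Then for large $j$, $Y_j$ has a normally attracting manifold $M_j$, and $M_j\to M$ in $C^1$.*

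(ii) *Consider a smooth system $\dot\xi=Y_{\rm s}(\xi,y)$, $\varepsilon\dot y=Y_{\rm f}(\xi,y,\varepsilon)$. Suppose that a smooth map $\sigma$ satisfies, near $M$,*
$$Y_{\rm f}(\xi,\sigma(\xi),0)=0,\qquad Y_{\rm s}(\xi,\sigma(\xi))=Y(\xi),$$
*and that $-1$ is the only eigenvalue of $\partial_yY_{\rm f}(\xi,\sigma(\xi),0)$. Then for small $\varepsilon>0$ the system has a normally attracting manifold, which converges in $C^1$ to the graph of $\sigma|_M$ as $\varepsilon\to0$.*

For time-one maps, [11] gives $M_j$ as the maximal $Y_j^1$-invariant set in a fixed neighbourhood of $M$. For small $|t|$, the set $Y_j^t(M_j)$ is $Y_j^1$-invariant and lies in that neighbourhood, so $M_j$ is invariant under the flow. In (ii), [8] gives a locally invariant graph which tends to that of $\sigma$ in $C^2$ and attracts at a rate at least $1/(2\varepsilon)$. One then applies (i) inside this graph.

Suppose that $Y$ carries $Z$ through $\Theta$, and in (ii) regard $\Theta$ as independent of $y$. Then $\Theta$ is a diffeomorphism on the perturbed manifolds, and the inverses converge in $C^1$. By (1), the carried fields converge to $Z$ in $C^1$ in case (ii), and in case (i) when $Y_j\to Y$. We regard this as part of Lemma 2.3.

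**Lemma 2.4** ([18]). *Near a compact asymptotically stable invariant set $M$ of $Y$, in particular near a normally attracting manifold, there is a smooth function $\mathcal L\ge0$ which vanishes exactly on $M$ and satisfies $\langle\nabla\mathcal L,Y\rangle<0$ off $M$.*

**Lemma 2.5** ([19]). *Let $(L,b)$ be controllable, that is, let $b,Lb,L^2b,\dots$ span the space. Then a linear functional $\ell$ can be chosen so that $\xi\mapsto L\xi-\ell(\xi)b$ has any prescribed real eigenvalues.*

## 3. Algorithm and asymptotic behaviour

A *quadratic pair* $(g,h)$ consists of strictly convex quadratic polynomials on $\mathbb R^m$ and $\mathbb R^k$. It defines
$$f(x,y)=g(y)-g(x),\qquad F(u,v)=h(v)-h(u).$$
These bifunctions are monotone and paramonotone, and they belong to the Nash–Cournot family of [10, Sect. 6]. We choose the parameters as is done there.

**C1.** $\epsilon_n=0$, $\rho_n=1$, $\mu_n=\mu>0$.

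**C2.** $\beta_n>0$, $\sum\beta_n=\infty$, $\sum\beta_n^2<\infty$.

Any $\mu>0$ is allowed, including the range $\mu\le1/\|A\|^2$ of [10]. Put $B=\mu A$. As long as $P_C$ and $P_Q$ are inactive, Algorithm (PM) reads $x_{n+1}=T_{\beta_n}(x_n)$, where
$$T_\beta(x)=z-\beta P(\nabla g(z)),\qquad z=x-\beta B^*P(\nabla h(Ax)).$$
Its *mean field*
$$X(x)=-P(\nabla g(x))-B^*P(\nabla h(Ax))$$
is bounded and Lipschitz continuous. Since $P$ is nonexpansive,
$$\|T_\beta(x)-x-\beta X(x)\|\le\|\nabla^2g\|\,\|B\|\,\beta^2.\tag{2}$$

We begin with the convergent case.

**Theorem 3.1.** *Let $C=\mathbb R^m$, $Q=\mathbb R^k$ and $\mu^2AA^*=I$. For every quadratic pair and every $x_0$, the sequence $\{x_n\}$ converges to the minimizer of $g+\lambda\,h\circ A$ for some $\lambda>0$.*

*Proof.* Put $\tilde h=\mu\,h\circ A$ and $\Phi=g+\tilde h$. The isometry $B^*$ commutes with $P$, so $X=P(-\nabla\tilde h)-P(\nabla g)$. Firm nonexpansiveness gives $\langle\nabla\Phi,X\rangle\le-\|X\|^2$.

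Let $a_n=\Phi(x_n)-\min\Phi$. Since $\Phi$ is quadratic, $\|\nabla\Phi(x_n)\|=O(1+a_n)$. Also $\|x_{n+1}-x_n\|\le2\beta_n$. Hence (2) gives
$$a_{n+1}\le a_n-\beta_n\|X(x_n)\|^2+K\beta_n^2(1+a_n).$$
By Lemma 2.1(i), $\{\Phi(x_n)\}$ converges, $\{x_n\}$ is bounded, and $\sum\beta_n\|X(x_n)\|^2<\infty$. By Lemma 2.1(ii), $X(x_n)\to0$.

At a zero of $X$ we have $\nabla g=-\lambda\nabla\tilde h$ for some $\lambda>0$. Thus each cluster point is the unique minimizer of some $g+\lambda\tilde h$. Let $x\ne x'$ be cluster points, with parameters $\lambda<\lambda'$. The affine function
$$s\mapsto(g+s\tilde h)(x')-(g+s\tilde h)(x)$$
is positive at $\lambda$, negative at $\lambda'$, and zero at $1$. So $\lambda<1<\lambda'$, and there are at most two cluster points. The cluster set is connected because $x_{n+1}-x_n\to0$, so it is a single point. ∎

For the other case, fix $d\ge0$, a $C^1$ vector field $V$ on $\mathbb T^d$, and $\eta\in(0,1)$. Points of $\mathbb T^d\times\mathbb T$ are written $(\phi,\theta)$, and $(V,\omega)$ denotes the field $\dot\phi=V(\phi)$, $\dot\theta=\omega$. We need four lemmas.

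Let $\zeta_0,\dots,\zeta_d$ be the coordinates of $\mathbb C^{d+1}$. Where none of them vanishes, define $\Theta_0(\zeta)=(\phi,\theta)$ by
$$\theta=\arg\zeta_0,\qquad\phi_j=\arg\zeta_j-(3j+1)\theta\quad(1\le j\le d).$$
On the torus $M_0=\{|\zeta_0|=\dots=|\zeta_d|=1\}$, each monomial in $\zeta,\bar\zeta$ equals $e^{i(\langle\alpha,\phi\rangle+\nu\theta)}$ for some $\alpha\in\mathbb Z^d$, $\nu\in\mathbb Z$. We call $\alpha$ its *label* and $\nu$ its *weight*. Thus $\zeta_j$ has weight $3j+1$ and label $e_j$, the $j$-th unit vector, with $e_0=0$.

**Lemma 3.2.** *For each finite set $\mathcal A\subset\mathbb Z^d$ there is a list of monomials $\chi_1,\dots,\chi_p$, with pairwise distinct positive weights $\nu_1,\dots,\nu_p$, such that:*

(i) *the list begins with $\zeta_0,\dots,\zeta_d,\zeta_0^2,\dots,\zeta_d^2$;*

(ii) *each member after $\zeta_d$ is $\chi\chi'$ or $\chi\bar\chi'$ for some earlier members $\chi,\chi'$;*

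(iii) *for $1\le j\le d$ and $\alpha\in\mathcal A$, there are members $\chi,\chi'$ such that $\psi_{j\alpha}:=\chi\bar\chi'$ has weight $3j+1$ and label $e_j+\alpha$.*

*If $d=0$, one can take $p=2$.*

*Proof.* The monomials in (i) have distinct weights, none divisible by 3, and they suffice if $d=0$. Otherwise continue with $\zeta_0^3,\zeta_0^6,\dots,\zeta_0^{3J}$, where $J$ is fixed at the end. No other member will have weight divisible by 3.

Let $\chi$ be a member of weight $\equiv1\pmod3$, let $1\le l\le d$, and put $\hat\chi=\chi\zeta_0^{3s}$. A *move* appends one of the triples
$$\hat\chi,\quad\hat\chi\zeta_l,\quad\hat\chi\zeta_l\bar\zeta_0\qquad\text{or}\qquad\hat\chi,\quad\hat\chi\zeta_0,\quad\hat\chi\zeta_0\bar\zeta_l.$$
The three weights are distinct and congruent to $1,2,1$ modulo 3. We take $s$ so large that they exceed all earlier weights not divisible by 3. The label of the last monomial is that of $\chi$ plus or minus $e_l$.

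Starting from $\zeta_j$, a nonempty sequence of moves therefore gives a member $\chi$ with label $e_j+\alpha$ and weight $3j+1+3t$ for some $t\ge1$. Take $\chi'=\zeta_0^{3t}$. Do this for all $j,\alpha$, and choose $J$ larger than all the numbers $s,t$ used. ∎

**Lemma 3.3.** *There are distinct positive integers $\nu_1,\dots,\nu_p$ and a field $Y(a)=\Lambda a+\Gamma(a)$ on $\mathbb C^p$ with the following properties, where $D=\operatorname{diag}(i\nu_1,\dots,i\nu_p)$.*

(i) *$\Lambda$ is real and diagonal, each $\Gamma_r$ is a complex quadratic form in $(a,\bar a)$, and $\Gamma(e^{tD}a)=e^{tD}\Gamma(a)$.*

(ii) *$Y$ carries a field $Z_0$ with $\|Z_0-(V,0)\|_{C^1}<\eta$ through $\Theta_0$, applied to the first $d+1$ coordinates. Moreover, $\Theta_0'(a)Da=(0,1)$.*

*Proof.* By $C^1$ approximation we may assume that $V_j(\phi)=\sum_{\alpha\in\mathcal A}c_{j\alpha}e^{i\langle\alpha,\phi\rangle}$ are real trigonometric polynomials. Take the list from Lemma 3.2 and consider
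$$\dot\zeta_j=K(\zeta_j-\zeta_j^2\bar\zeta_j)+i\sum_{\alpha\in\mathcal A}c_{j\alpha}\psi_{j\alpha}(\zeta),\qquad0\le j\le d,\tag{3}$$
where the sum is absent for $j=0$. On $M_0$ this reads $\dot\zeta_0=0$ and $\dot\zeta_j=iV_j(\phi)\zeta_j$. So $M_0$ is invariant, with induced field $(V,0)$.

Along $M_0$, the linearized equation for the variables $|\zeta_j|-1$ has matrix $-2KI$ plus a bounded matrix independent of $K$. The tangential dynamics do not depend on $K$. Fix $K$ so large that $M_0$ is normally attracting.

Introduce a variable $a_r$ for each $\chi_r$. In (3), write $\zeta_j^2\bar\zeta_j$ and each $\psi_{j\alpha}$ as the product of one variable and the conjugate of another. For $r>d+1$, use the factorization of $\chi_r$ in Lemma 3.2(ii) to impose
$$\varepsilon\dot a_r=-a_r+a_sa_t\qquad\text{or}\qquad\varepsilon\dot a_r=-a_r+a_s\bar a_t\qquad(s,t<r).$$
These fast equations are triangular, with $-1$ as the only eigenvalue. Their rest point is $a_r=\chi_r(\zeta)$, and the reduced system is (3). Lemma 2.3(ii) gives the first assertion of (ii) for small $\varepsilon$, and the second follows from the definition of $\Theta_0$. Every term in the $r$-th equation has weight $\nu_r$, which gives (i). ∎

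The next lemma replaces all the nonlinear terms by one convex function.

**Lemma 3.4.** *There are $\omega\ge2\pi$, a controllable pair $(L,b)$ on $\mathbb R^{2p}$ and a positive definite quadratic form $q$ such that*
$$W(\xi)=L\xi+q(\xi)b$$
*carries a field $Z$ with $\|Z-(V,\omega)\|_{C^1}<\eta$.*

*Proof.* Identify $\mathbb R^{2p}$ with $\mathbb C^p$. For $\omega\in2\pi\mathbb N$ put
$$L=\omega D+\Lambda,\qquad b=(1,\dots,1),\qquad q(\xi)=\kappa\|\xi\|^2+\sum_r\big(\Gamma_r(\xi)+\overline{\Gamma_r(\xi)}\big),$$
where $\kappa$ is fixed so that $q$ is positive definite. A real polynomial in $L$ which annihilates $b$ must vanish at the $2p$ distinct numbers $\Lambda_{rr}\pm i\omega\nu_r$. So $(L,b)$ is controllable.

Write $q=\sum_\nu q_\nu$, where $q_\nu(e^{tD}\xi)=e^{i\nu t}q_\nu(\xi)$. Since the weights are positive and distinct, $q_{\nu_r}=\Gamma_r$. Define a quadratic map $S$ by
$$S_r=\sum_{\nu\ne\nu_r}\frac{q_\nu}{i(\nu_r-\nu)}.$$
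From $q_\nu'(\xi)D\xi=i\nu q_\nu(\xi)$ we obtain
$$S'(\xi)D\xi-DS(\xi)=\Gamma(\xi)-q(\xi)b.\tag{4}$$

Let $M$ be the manifold of Lemma 3.3, and fix a ball about $0$ containing $M$ in its interior. For large $\omega$, the formula $a=\xi+\omega^{-1}S(\xi)$ is a change of variables on a neighbourhood of this ball. By (4), it turns $\dot\xi=W(\xi)$ into
$$\dot a=\omega Da+Y(\xi)+\omega^{-1}S'(\xi)\big(\Lambda\xi+q(\xi)b\big)=\omega Da+Y(a)+R_\omega(a),\tag{5}$$
where $R_\omega\to0$ in $C^1$ on the ball as $\omega\to\infty$.

Put $a=e^{\omega tD}v$. By Lemma 3.3(i),
$$\dot v=Y(v)+e^{-\omega tD}R_\omega(e^{\omega tD}v).$$
The maps $e^{\omega tD}$ are isometries, and $e^{\omega D}=I$. Hence the time-one map of (5) converges to $Y^1$ in $C^1$ near $M$. By Lemma 2.3(i), equation (5) has normally attracting manifolds $M_\omega\to M$. By (1), the field carried on $M_\omega$ is
$$(0,\omega)+\big(\Theta_0'(Y+R_\omega)\big)\circ(\Theta_0|_{M_\omega})^{-1}.$$
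The second term tends to $Z_0$ in $C^1$. Take $\omega$ large and return to the variable $\xi$. ∎

From now on $p$ and $\omega$ are fixed. Call a field *good* if it equals $cZ$ with $c>0$ and $\|Z-(V,\omega)\|_{C^1}<\eta$. The good fields form a $C^1$-open set.

**Lemma 3.5.** *Let $B_0:\mathcal H\to\mathcal K$ be a linear map of Euclidean spaces of rank at least $4p+1$. Let $\mathcal O$ be a nonempty open subset of the unit sphere of $\mathcal K$. There is $e\in\mathcal O$ such that, for every $\gamma\in(0,1)$, there are symmetric positive definite operators $G,H$ for which*
$$\widehat X(x)=-Gx-B_0^*\left(\frac{e+HB_0x}{\|e+HB_0x\|}-e\right)$$
*carries a good field on a manifold where $\|Gx\|<\gamma$ and $\|HB_0x\|<\gamma$.*

*Proof.* Choose a subspace $E\subset\mathcal H$ of dimension $2p$ on which $B_0$ is injective. Let $\Pi$ be the orthogonal projection onto $E$, and put $E_1=B_0E$. The kernel of $\Pi B_0^*$ is $E_1^\perp$. Choose $e\in\mathcal O$ outside $E_1\cup E_1^\perp$.

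By Lemma 2.5, we can write
$$W(\xi)=-G_0\xi+(\ell(\xi)+q(\xi))b,$$
where $G_0$ has eigenvalues $1,\dots,2p$. Take an inner product in which the eigenvectors of $G_0$ are orthogonal and $\|b\|=\|\Pi B_0^*e\|$. Identify $\mathbb R^{2p}$ isometrically with $E$ so that $b=\Pi B_0^*e$. Then $G_0$ is symmetric positive definite on $E$. We now choose three small parameters in turn.

*Choice of $\delta$.* Let $\tilde e$ be the multiple of the $E_1^\perp$-component of $e$ for which $\langle e,\tilde e\rangle=1$. The space $(E_1+\mathbb Re)^\perp$ has dimension at least $2p$. So there is a linear map $R$ from $E$ into it with $\|R\xi\|^2=2q(\xi)$. Put
$$J\xi=\delta\,\ell(\xi)\tilde e+\sqrt\delta\,R\xi\in E_1^\perp.$$
Then $\Pi B_0^*J=0$ and
$$\|e+J\xi\|^2=1+2\delta(\ell(\xi)+q(\xi))+\delta^2\ell(\xi)^2\|\tilde e\|^2.$$
Consequently, in $C^1$ on bounded subsets of $E$,
$$-\delta G_0\xi-\Pi B_0^*\left(\frac{e+J\xi}{\|e+J\xi\|}-e\right)=-\delta G_0\xi+\left(1-\frac1{\|e+J\xi\|}\right)b=\delta\big(W(\xi)+O(\delta)\big).\tag{6}$$
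By Lemma 2.3(i), for small $\delta$ the field (6) carries a good field on a manifold lying in a ball independent of $\delta$.

*Choice of $\tau$.* Put $J_1=J(B_0|_E)^{-1}:E_1\to E_1^\perp$. On $E_1\oplus E_1^\perp$ define
$$H=\begin{pmatrix}\tau I&J_1^*\\J_1&I+\tau^{-1}J_1J_1^*\end{pmatrix}.$$
The Schur complement is $I$, so $H$ is positive definite. For $\xi\in E$ we have $HB_0\xi=J\xi+\tau B_0\xi$. Thus, for small $\tau>0$, the left side of (6) still carries a good field when $J\xi$ is replaced by $HB_0\xi$.

*Choice of $\varepsilon$.* Put $G=\delta G_0\oplus\varepsilon^{-1}I$ on $E\oplus E^\perp$. Write $x=\xi+y$ and $\widehat X(x)=-Gx-v(x)$. The equation $\dot x=\widehat X(x)$ becomes
$$\dot\xi=-\delta G_0\xi-\Pi v(\xi+y),\qquad\varepsilon\dot y=-y-\varepsilon(I-\Pi)v(\xi+y).$$
By Lemma 2.3(ii) with $\sigma=0$, it carries a good field for small $\varepsilon$, on a manifold $M$ on which $y\to0$ as $\varepsilon\to0$.

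If $\tau$ and then $\varepsilon$ are small enough, we have $HB_0x=O(\sqrt\delta)$, and hence $v(x)=O(\sqrt\delta)$, on $M$. The constants do not depend on $\delta$. At a point of $M$ where $\|y\|$ is largest, $\langle y,\dot y\rangle=0$, so $\|y\|/\varepsilon\le\|v(x)\|$. Thus $Gx=O(\sqrt\delta)$ on $M$ as well. Taking $\delta$ small gives both bounds. ∎

We can now prove the main result.

**Theorem 3.6.** *For every $C^1$ field $V$ on $\mathbb T^d$ and every $\eta\in(0,1)$ there is an integer $N$, equal to $9$ when $d=0$, with the following property. Suppose that*
$$\mu^2AA^*\ne I,\qquad\operatorname{rank}A\ge N,\qquad\operatorname{int}C\cap A^{-1}(\operatorname{int}Q)\ne\emptyset.$$
*Then the following hold for every pair in a nonempty open set of quadratic pairs.*

(i) *The mean field $X$ carries a field $cZ$ on a torus $M\subset\operatorname{int}C\cap A^{-1}(\operatorname{int}Q)$ through a map $\Theta=(\phi,\theta)$, where $c>0$ and $\|Z-(V,\omega)\|_{C^1}<\eta$ for some $\omega\ge2\pi$.*

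(ii) *There are a bounded neighbourhood $U$ of $M$ and $\bar\beta>0$ such that, if $x_0\in U$ and $\sup\beta_n\le\bar\beta$, the iterates of Algorithm (PM) stay in $U$, $\operatorname{dist}(x_n,M)\to0$, and*
$$\Theta(x_{n+1})=\Theta(x_n)+c\beta_n\big[(V(\phi(x_n)),\omega)+r_n\big],\qquad\|r_n\|<\eta.\tag{7}$$
*In particular, $\{x_n\}$ is bounded and does not converge.*

*Proof.* Take $N=4p+1$. We first ignore the position of $M$ and distinguish two cases.

*Case 1: $\|B^*e\|<1$ for some unit vector $e$.* Apply Lemma 3.5 with $B_0=B$ and $\mathcal O$ the set of such vectors. Define the pair by
$$\nabla g(x)=Gx-B^*e,\qquad\nabla h(u)=2(e+\mu Hu).$$
For small $\gamma$ we have $\|\nabla g(x)\|<1<\|\nabla h(Ax)\|$ near $M$. There $X=\widehat X$.

*Case 2: $\|B^*u\|\ge\|u\|$ for all $u$.* Put $\mathcal H=\mathcal K=\operatorname{ran}B^*$ and $B_0=I$. Let $\mathcal O$ be the set of unit vectors $e\in\mathcal H$ with $\|(B^*)^{-1}e\|<1$. It is nonempty because $BB^*\ne I$. Apply Lemma 3.5. Since $A$ maps $\mathcal H$ bijectively onto $\mathbb R^k$, we can define a quadratic pair by
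$$\mu h(Ax)=\tfrac12\langle Gx,x\rangle-\langle e,x\rangle,\qquad\nabla g(x+y)=2(e+Hx+Ky),$$
where $x\in\mathcal H$, $y\in\ker A$ and $K>0$. Then $B^*\nabla h(Ax)=Gx-e$. For small $\gamma$ we have $\|\nabla h(Ax)\|<1<\|\nabla g(x+y)\|$ near $M$, so
$$X(x+y)=-Gx+e-\frac{e+Hx+Ky}{\|e+Hx+Ky\|}.$$
This equals $\widehat X(x)$ when $y=0$. Along $M$ its derivative is block diagonal, with the block $-K\|e+Hx\|^{-1}I$ on $\ker A$. For large $K$, the manifold $M$ is therefore normally attracting in $\mathbb R^m$.

In both cases $X$ carries a good field. Take $\bar x\in\operatorname{int}C\cap A^{-1}(\operatorname{int}Q)$, and replace the pair by
$$g_s(x)=s\,g\big((x-\bar x)/s\big),\qquad h_s(u)=s\,h\big((u-A\bar x)/s\big),\qquad s>0.\tag{8}$$
The mean field becomes $X((x-\bar x)/s)$, which carries a good field on $\bar x+sM$. For small $s$ this torus lies where required.

Neither gradient has norm $1$ on the torus. So, near it, the mean field depends continuously in $C^1$ on the coefficients of the pair. Lemma 2.3(i) now gives (i) on an open set of pairs.

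For (ii), take $\mathcal L$ from Lemma 2.4 on a small compact neighbourhood of $M$. Let $U=\{\mathcal L<r\}$, where $r>0$ is less than the minimum of $\mathcal L$ on the boundary of that neighbourhood. For $x\in U$ and small $\beta$, the projections $P_C,P_Q$ are inactive, and (2) gives
$$\mathcal L(T_\beta x)\le\mathcal L(x)+\beta\langle\nabla\mathcal L(x),X(x)\rangle+K_1\beta^2.$$
The inner product is bounded above by a negative constant on $\{r/2\le\mathcal L\le r\}$. Hence $T_\beta(U)\subset U$ for small $\beta$.

By Lemma 2.1(i), $\{\mathcal L(x_n)\}$ converges and $\sum\beta_n|\langle\nabla\mathcal L(x_n),X(x_n)\rangle|<\infty$. Since $\sum\beta_n=\infty$, the limit is $0$. Thus $\operatorname{dist}(x_n,M)\to0$.

Finally, (2) gives $\Theta(x_{n+1})=\Theta(x_n)+\beta_n\Theta'(x_n)X(x_n)+O(\beta_n^2)$. Together with (i), this is (7) when $r$ and $\bar\beta$ are small. As $\omega>\eta$, the lifted angle $\theta(x_n)$ increases to infinity by vanishing increments, so $\{x_n\}$ cannot converge. ∎

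## 4. Further remarks

We first combine the two theorems into an exact criterion, valid for any prescribed stepsizes.

**Corollary 4.1.** *Let $C=\mathbb R^m$, $Q=\mathbb R^k$, $\operatorname{rank}A\ge9$, and fix parameters satisfying C1 and C2. Algorithm (PM) converges for all quadratic pairs and all starting points if and only if $\mu^2AA^*=I$. Otherwise, for some pair and an open set of starting points, the cluster set is a closed curve.*

*Proof.* Sufficiency is Theorem 3.1. If $\mu^2AA^*\ne I$, use Theorem 3.6 with $d=0$. The iterates approach the curve $M$, and every angle is a cluster value of $\theta(x_n)$. So the cluster set is $M$.

To remove the bound on $\beta_n$, use (8) with $\bar x=0$ and $s$ large. If $\{x_n\}$ is a run for $(g_s,h_s)$, then $\{x_n/s\}$ is a run for $(g,h)$ with stepsizes $\beta_n/s$. ∎

Next we show that the iterates themselves can be chaotic. Let $\Sigma=[-1,1]^2\subset\mathbb T^2$, and let $\Sigma_0,\Sigma_1$ be disjoint closed horizontal strips in $\Sigma$. Take a Smale horseshoe map $\mathcal R$ of $\mathbb T^2$, isotopic to the identity, which sends each strip into $[-\frac12,\frac12]\times[-2,2]$, with its two horizontal sides going to the heights $-2$ and $2$. The isotopy gives a smooth field $V$ on $\mathbb T^3$ with $V_3=1$ whose return map to $\{\phi_3=0\}$ is $\mathcal R$.

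Apply Theorem 3.6 to this $V$. For a run with $\phi_3(x_0)=0$, interpolate the lifted points $\phi(x_n)$ linearly at the times $c\sum_{l<n}\beta_l$. Let $b_j(x_0)\in\mathbb T^2$ be the first two coordinates of this path when its third coordinate equals $2\pi j$.

**Corollary 4.2.** *Let $\eta$ and $\bar\beta$ be small enough, and fix stepsizes $\beta_n\le\bar\beta$ satisfying C2. For every binary sequence $(s_j)_{j\ge0}$ there is a starting point with $b_j(x_0)\in\Sigma_{s_j}$ for all $j$.*

*Proof.* By (7), the path solves $\dot\phi=V(\phi)$ up to an error at most $2\eta$. Its third coordinate has slope at least $1-\eta$, so each $b_j$ is continuous. For small $\eta$, Gronwall's inequality gives $\operatorname{dist}(b_{j+1},\mathcal R(b_j))<\frac12$.

Call a compact arc of starting points *$j$-crossing* if $b_j$ maps it to a path in $\Sigma$ joining the two horizontal sides. A $0$-crossing arc exists because $\Theta|_M$ is a diffeomorphism.

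A $j$-crossing arc has a subarc which $b_j$ maps into $\Sigma_{s_j}$, joining the horizontal sides of that strip. On this subarc, $b_{j+1}$ stays in $[-1,1]\times[-\frac52,\frac52]$ and takes heights below $-1$ and above $1$. So the subarc contains a $(j+1)$-crossing arc. Any common point of these nested arcs has the required property. ∎

**Remark 1.** The problems constructed can be as nearly consistent as one wishes. For small $s$ in (8), the minimizers $x^\circ$ of $g_s$ and $u^\circ$ of $h_s$ are interior to $C$ and $Q$. Both $\|Ax^\circ-u^\circ\|$ and the diameter of the torus are proportional to $s$. Still $\Omega=\emptyset$. Otherwise $\langle X(x),x-x^\circ\rangle<0$ for all $x\ne x^\circ$, which fails at the point of the torus farthest from $x^\circ$.

**Remark 2.** The experiments in [10] use $C=[-1,5]^m$, $Q=[-2,5]^k$ and $\mu=1/\|A\|^2$. Theorem 3.6 with $d=0$ applies to these data whenever $\operatorname{rank}A\ge9$ and $\|A\|\ne1$. Our quadratics are badly conditioned, however, and we make no claim about typical random instances. We have not tried to minimize $N$, and we do not know whether the extra angle $\theta$ can be removed.

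**Remark 3.** If both gradients are divided by the same positive number, the mean field becomes a positive multiple of $-\nabla(g+\mu\,h\circ A)$. The tori above then cannot exist. They are due to the separate normalizations in Steps 1 and 3.

## 5. Split common equilibrium problems

Algorithm 2 of [10] treats several bifunctions by averaging their normalized steps. Take no constraints, $F=0$, and $f_j(x,y)=g_j(y)-g_j(x)$ with strictly convex quadratics $g_1,\dots,g_J$ on $\mathbb R^m$, where $J\ge2$. With constant weights $\tau_j>0$ of sum $1$, and under C1 and C2, that algorithm becomes
$$x_{n+1}=x_n-\beta_n\sum_{j=1}^J\tau_jP(\nabla g_j(x_n)).\tag{9}$$
For equal weights, this is the clipped gradient method discussed in [6, 12, 16], without noise.

**Theorem 5.1.** *If $J=2$ and $\tau_1=\tau_2$, then (9) always converges. For every other choice of $J$ and the weights, and every $m\ge N$, the conclusions of Theorem 3.6 hold for (9) on a nonempty open set of tuples $(g_1,\dots,g_J)$. This includes three equally weighted quadratics.*

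*Proof.* In the first case, (9) is the Euler scheme with stepsizes $\beta_n/2$ for the mean field of $(g_1,g_2)$ with $A=I$, $\mu=1$.

Otherwise some $\tau_l\ne\frac12$. Take $g_l=h$ and $g_j=g$ for $j\ne l$. Then (9) is the Euler scheme with stepsizes $(1-\tau_l)\beta_n$ for the mean field with $A=I$ and $\mu=\tau_l/(1-\tau_l)\ne1$.

The proofs of Theorems 3.1 and 3.6 use the iteration only through the bound on the step length and estimate (2). The Euler scheme satisfies both. Openness among all tuples follows from Lemma 2.3(i), as before. ∎

## 6. An explicit example

Theorem 3.6 concerns an open set of starting points and a large dimension. The following example is planar and global. Let $C=\mathbb R^2$, $Q=\mathbb R^3$, $A\xi=(\xi_1,\xi_2,0)$, $\mu=\frac12$, and
$$g(\xi)=\tfrac1{12}(\xi_1^2+5\xi_2^2)-\tfrac16(\xi_1+2\xi_2),$$
$$h(u)=\tfrac14\big[(u_1-18u_3)^2+(u_2+27u_3)^2+u_3^2\big]+\tfrac12(u_1+2u_2+2u_3).$$

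**Proposition 6.1.** *Fix stepsizes $\beta_n\le\frac19$ satisfying C2. Every run of Algorithm (PM) is bounded, and at most one starting point gives a convergent run.*

*Proof.* We have $\nabla g(\xi)=\frac16(\xi_1-1,5\xi_2-2)$ and $\nabla h(A\xi)=\frac12w$, where
$$w=(1+\xi_1,\ 2+\xi_2,\ 2-18\xi_1+27\xi_2).$$
If $\|\nabla g(\xi)\|\ge1$, then $\langle\nabla g,X\rangle\le-\frac12\|\nabla g\|$ at $\xi$, and (2) gives
$$g(T_\beta\xi)-g(\xi)\le-\beta\big(\tfrac12-\tfrac5{12}\beta\big)\|\nabla g(\xi)\|+\tfrac{15}{16}\beta^2<0.$$
The steps have bounded length, so every run is bounded.

At a zero of $X$ we have $\|P(\nabla g)\|\le\frac12$, so $P(\nabla g)=\nabla g$. Put $t=3/\max\{2,\|w\|\}\in(0,\frac32]$. Then $\|tw\|\le3$, with equality if $t<\frac32$. The equation $X(\xi)=0$ gives
$$\xi=\Big(\frac{1-t}{1+t},\frac{2(1-t)}{5+t}\Big),\qquad tw=\Big(\frac{2t}{1+t},\frac{12t}{5+t},\sigma(t)\Big),\qquad\sigma(t)=2t-\frac{36t(1-t)^2}{(1+t)(5+t)}.$$
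The first two components of $tw$ are positive and increasing in $t$, and they equal $1$ and $2$ at $t=1$.

If $t<1$, then $t(1-t)^2\le\frac4{27}$ gives $|\sigma(t)|<2$. So $\|tw\|<3$, which is impossible. If $1<t\le\frac32$, then
$$\sigma(t)-2=\frac{(t-1)(10+48t-34t^2)}{(1+t)(5+t)}>0.$$
So $\|tw\|>3$, which is also impossible. Thus $t=1$, and the origin is the only zero of $X$. By (2) and C2, it is the only possible limit of a run.

Differentiation gives
$$X'(0)=\frac1{54}\begin{pmatrix}-53&56\\-70&58\end{pmatrix}.$$
The trace and determinant are positive, so both eigenvalues have positive real part. Hence there is an inner product with $\langle X'(0)v,v\rangle_*>0$ for $v\ne0$. As $(\xi,\beta)\to0$, we have $T_\beta'(\xi)=I+\beta(X'(0)+o(1))$. So, for small $\beta$, the map $T_\beta$ does not decrease $*$-distances near $0$. Two runs converging to $0$ must therefore coincide from some index on.

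Each of the two half-steps of $T_\beta$ is the identity minus $\beta$ times a Lipschitz map. The Lipschitz constants are at most $\frac14\sqrt{1054}<9$ and $\frac56$. So $T_\beta$ is injective for $\beta\le\frac19$, and the two runs have the same starting point. ∎

## 7. Conclusions

The paper has examined the projection method for split equilibrium problems without the assumption that a solution exists. For unconstrained strictly convex quadratic problems with $\operatorname{rank}A\ge9$, convergence is guaranteed exactly when $\mu A^*$ is an isometry. In all other cases, and in sufficiently high rank, two quadratics make the method reproduce any prescribed smooth dynamics to any accuracy. This behaviour is stable under changes of the data and persists as the stepsizes vanish.
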